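# LINEAR CONVERGENCE AND ITS FAILURE IN THE ZOUTENDIJK PROCEDURE 2 FOR NONDEGENERATE CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Zoutendijk procedure 2 (the Topkis–Veinott method), with exact line search and with ties resolved at extreme points. The problems are convex and three times continuously differentiable, with independent active gradients, positive multipliers and a positive definite cost Hessian at the solution. The method converges linearly for every normalization set and every starting point in exactly three cases: the solution is interior, it is a vertex, or it lies on a single constraint whose curvature in every tangent direction is at least $2+1/\psi$ times that of the cost, where $\psi$ is the Kuhn–Tucker multiplier. Away from a vertex, one active constraint with less than twice the curvature of the cost in every tangent direction makes the cost error of every infinite sequence exactly of order $1/i$, whatever the normalization set. Under additional hypotheses we compute the constant in this rate.

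## 1. INTRODUCTION

The Zoutendijk procedure 2 [13], in the form given by Topkis and Veinott [11], linearizes the cost and all the constraints and minimizes the largest of the resulting expressions over a fixed normalization set $S$. Pironneau and Polak [9] gave an example in which $S$ is a cube and the convergence is not linear. In [10] they ranked the procedure last among four methods on this account, and reported that they had no result when $S$ is the Euclidean ball. They also showed that a quadratic term, used in place of $S$, restores linear convergence. The later work known to us concerns other procedures or such modified ones [2], [4], [5], [8].

More is known about the Frank–Wolfe method. It is slow when the solution lies inside a face of a polytope [3], [12], and it is linear on a strongly convex set when the gradient does not vanish [7]. Asymptotic constants have been computed on particular curved sets [6]. These results do not apply to procedure 2, whose directions depend on the constraint functions and not only on the set they define.

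An example shows only that a method can be slow. We ask on which problems procedure 2 is slow, how slow it is, and whether the choice of $S$ can help. At a nondegenerate solution, the answer depends on the number of active constraints and on two curvature thresholds. Section 3 gives the order $1/i$ for arbitrary $S$ and bounds its constant. Section 4 treats the Euclidean ball, for which suitable starting points lead to an oscillation along the leading eigenvector of the reduced Hessian, provided that eigenvector is unique and, when only one constraint is active, that constraint is not too curved. A similar oscillation was found for unconstrained normalized gradient descent by Arora, Li and Panigrahi [1]. Section 5 gives a necessary and sufficient condition for linear convergence with every $S$ and every starting point.

## 2. PRELIMINARIES

We consider the problem

**2.1** $\qquad\min\{f^0(z)\mid f^j(z)\le 0,\ j=1,\dots,m\},\qquad z\in\mathbb R^n.$

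The following hypotheses are in force in all our statements.

**2.2 Assumptions**

(i) The functions $f^j$ are convex and twice continuously differentiable. Problem (2.1) has a solution $\hat z$, at which the Hessian of $f^0$ is positive definite.

(ii) The gradients $\nabla f^j(\hat z)$, $j\in A=\{j\ge1\mid f^j(\hat z)=0\}$, are linearly independent.

(iii) The Kuhn–Tucker multipliers of the constraints in $A$ are positive. ¤

Let $p=|A|$ and $A_0=A\cup\{0\}$. We call $\hat z$ a *vertex* if $p=n$. We normalize the multipliers so that
$$\sum_{j\in A_0}\lambda_j\nabla f^j(\hat z)=0,\qquad \sum_{j\in A_0}\lambda_j=1,\qquad \lambda_j>0 .$$
By (ii), every linear relation among these $p+1$ gradients is a multiple of this one.

**2.3 Algorithm** (Zoutendijk Procedure 2)

*Step 0:* Select a compact convex neighborhood $S$ of the origin and a feasible point $z_0$. Set $i=0$.

*Step 1:* Set $z=z_i$, compute

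**2.4** $\qquad\displaystyle-\kappa=\min_{h\in S}\max\{\langle\nabla f^0(z),h\rangle;\ f^j(z)+\langle\nabla f^j(z),h\rangle,\ j=1,\dots,m\},$

and let $h$ be an extreme point of the set of minimizers.

*Comment:* The last requirement matters only in case of ties. When $S$ is a polytope, any vertex solution of the linear program (2.4) meets it.

*Step 2:* If $\kappa=0$, stop. Otherwise let $\mu\ge0$ minimize $f^0(z+\mu h)$ subject to the feasibility of $z+\mu h$.

*Step 3:* Set $z_{i+1}=z+\mu h$, set $i=i+1$, and go to Step 1. ¤

Assumptions (2.2) imply those of Theorem 2.8 in [10]. By that theorem, the sequence $\{z_i\}$ either ends at $\hat z$ or converges to $\hat z$.

We call the $m+1$ expressions in (2.4) its *rows*. Let $H_j$ be the Hessian of $f^j$ at $\hat z$, let $H=\sum_{j\in A_0}\lambda_jH_j$, and write $H_j[h]=\langle h,H_jh\rangle$. Let $P$ be the orthogonal projection onto
$$T=\{h\mid\langle\nabla f^j(\hat z),h\rangle=0,\ j\in A\}.$$
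For a feasible $z\ne\hat z$, put
$$e=\|z-\hat z\|,\qquad \delta=f^0(z)-f^0(\hat z),\qquad s_j=-f^j(z),\qquad \sigma=\sum_{j\in A}\lambda_js_j,\qquad L=\lambda_0\delta-\sigma .$$
A prime denotes a value at the next iterate $z'$, a subscript $i$ denotes a value at $z_i$, and $D=\delta-\delta'$. The symbols $O$ and $o$ refer to $z\to\hat z$, uniformly in the choice of $h$. We write $x\asymp y$ when $x/y$ stays between two positive constants.

The Lagrangian $L$ is convex, vanishes with its gradient at $\hat z$, and has the positive definite Hessian $H$ there. Hence

**2.5** $\qquad L\asymp e^2,\qquad \nabla L(z)=O(e),\qquad 0\le\sigma\le\lambda_0\delta=O(e).$

In particular, $e$ is small when $\delta$ is small. "Near $\hat z$" will mean that $\delta$ is small enough, a property which passes from an iterate to all its successors. We say that convergence is *linear* if $\delta_{i+1}\le q\delta_i$ for some $q<1$ and all large $i$. By (2.5), $z_i\to\hat z$ R-linearly in that case.

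The inactive constraints do not disappear from (2.4) in the limit. Accordingly, we define

**2.6** $\qquad\displaystyle K=\{h\in S\cap T\mid f^j(\hat z)+\langle\nabla f^j(\hat z),h\rangle\le0,\ j\notin A_0\},\qquad \varphi(y)=\max_{k\in K}\langle -y,k\rangle .$

The set $K$ is a compact convex neighborhood of the origin in $T$, and $\partial K$ denotes its boundary in $T$. Let $E$ be the compact set of all limits of directions $h$ computed at feasible points $z\neq\hat z$ tending to $\hat z$.

We shall also use the map
$$\Psi(z)=\big((s_j)_{j\in A},\,P\nabla L(z)\big)\in\mathbb R^p\times T .$$
A vector $y$ in the kernel of its derivative at $\hat z$ satisfies $y\in T$ and $PHy=0$, so $y=0$. Thus $\Psi$ is a local diffeomorphism. It follows that $e\asymp\sigma+\varphi(\nabla L(z))$ for feasible $z$.

**2.7 Lemma:** (a) Near $\hat z$, every minimizer $h$ in (2.4) satisfies

**2.8** $\qquad\langle\nabla f^0(z),h\rangle=-\kappa,\qquad \langle\nabla f^j(z),h\rangle=s_j-\kappa\ \ (j\in A),\qquad \langle\nabla L(z),h\rangle=\sigma-\kappa .$

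(b) $E\subset K$, and $E\subset\partial K$ if $p<n$.

(c) We have

**2.9** $\qquad\kappa=\sigma+\varphi(\nabla L(z))+o(e),\qquad \kappa\asymp e .$

*Proof:* (a) By the minimax theorem,
$$\kappa=\min_u\Big\{\sum_{j=1}^m u_js_j+\max_{h\in S}\Big\langle-\sum_{j=0}^m u_j\nabla f^j(z),h\Big\rangle\Big\},$$
where $u\ge0$ and $\sum u_j=1$. The choice $u=\lambda$ gives $\kappa=O(e)$. Both terms are nonnegative, and the second dominates a positive multiple of $\|\sum u_j\nabla f^j(z)\|$. Hence any limit of optimal vectors $u$ vanishes outside $A_0$ and annihilates the gradients at $\hat z$. It therefore equals $\lambda$.

Near $\hat z$ we thus have $u_j>0$ for all $j\in A_0$, and so all these rows equal $-\kappa$ at every minimizer. This gives the first two equations. The third is their average with weights $\lambda_j$.

(b) Passing to the limit in (2.8) and in the inactive rows gives $E\subset K$. Suppose that $p<n$ and that $\bar h\in E\setminus\partial K$. Then $\bar h=\theta k$ with $k\in K$ and $0<\theta<1$. So $\bar h$ is interior to $S$ and satisfies the inequalities in (2.6) strictly.

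Take $z$ near $\hat z$ with direction $h$ near $\bar h$. Choose a small $y\ne0$ orthogonal to all $\nabla f^j(z)$, $j\in A$, with $\langle\nabla f^0(z),y\rangle\le0$. Then $h+y$ is a minimizer, and (a) gives $\langle\nabla f^0(z),y\rangle=0$. Hence $h-y$ is also a minimizer, contrary to the extremality of $h$.

(c) Write $\varphi=\varphi(\nabla L(z))$. By (2.8) and (b), $\kappa-\sigma\le\varphi+o(e)$.

For the reverse inequality, fix $\theta\in(0,1)$ and let $k\in K$ attain $\varphi$. The vectors $\nabla f^j(\hat z)-\nabla f^0(\hat z)$, $j\in A$, are independent, because the entries of $\lambda$ do not sum to zero. The rows in $A_0$ are all $O(e)$ at $\theta k$. So there is a $w=O(e)$ for which they have a common value at $\theta k+w$. Averaging shows that this value is $-\sigma-\theta\varphi+O(e^2)$.

Near $\hat z$, the point $\theta k+w$ lies in $S$ and its other rows are below a negative constant. Thus $\kappa\ge\sigma+\theta\varphi-O(e^2)$. Since $\theta$ is arbitrary and $e\asymp\sigma+\varphi$, (2.9) follows. ¤

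We call a step *free* if $\langle\nabla f^0(z'),h\rangle=0$. Near $\hat z$, a step which is not free ends with $s_j'=0$ for some $j\in A$. Define
$$M[h]=\max\{2H_0[h];\ H_j[h],\ j\in A\}.$$

**2.10 Lemma:** Suppose that $p<n$. Then

**2.11** $\qquad\displaystyle(2-o(1))\frac{\kappa}{M[h]}\le\mu\le(1+o(1))\frac{\kappa}{H_0[h]},$

and $\mu=(1+o(1))\kappa/H_0[h]$ for a free step. Furthermore,

**2.12** $\qquad D=\mu\kappa-\tfrac12\mu^2H_0[h]+o(e^2)\ \ge\ \tfrac12\mu^2H_0[h]-o(e^2),$

**2.13** $\qquad s_j'=(1-\mu)s_j+\mu\kappa-\tfrac12\mu^2H_j[h]+o(e^2),\qquad j\in A,$

**2.14** $\qquad L'=L+\mu\sigma-\mu\kappa+\tfrac12\mu^2H[h]+o(e^2),$

**2.15** $\qquad\mu\asymp e,\qquad D\asymp e^2\asymp L,$

and every infinite sequence satisfies $\delta_i=O(1/i)$.

*Proof:* Since $\delta'\le\delta$, we have $z'\to\hat z$. By (2.7b), $\|h\|$ is bounded away from zero, so $\mu\to0$. For $t\to0$, (2.8) gives
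$$\frac{d}{dt}f^0(z+th)=-\kappa+t\,(H_0[h]+o(1)),$$
$$-f^j(z+th)=(1-t)s_j+t\kappa-\tfrac12t^2(H_j[h]+o(1)),\qquad j\in A .$$
The first expression is nonpositive at $t=\mu$, and it vanishes there for a free step. This proves the upper bound in (2.11) and the statement about free steps.

Fix $\theta\in(0,1)$ and take $t=2\theta\kappa/M[h]$. Near $\hat z$, the first expression is then negative and the second is positive. Hence $\mu\ge t$, which proves the lower bound.

It follows that $\mu\asymp e$. Taylor's formula, (2.8) and (2.11) now give (2.12)–(2.15). Finally, $\delta=O(e)$ implies $D\ge a\delta^2$ for some $a>0$, and so $1/\delta'-1/\delta\ge a$. ¤

## 3. SUBLINEAR CONVERGENCE

In this section $1\le p\le n-1$, and $S$ is arbitrary unless we say otherwise. Our lower bounds come from correcting $\delta$ by a term which makes its decrease of order $\delta^2$ at most.

**3.1 Lemma:** Suppose that $\delta_i\to0$, that $y_i\asymp\delta_i$, and that $y_{i+1}\ge y_i-B\delta_i^2$ for all large $i$, where $B>0$. Then $\liminf i\delta_i>0$. If in addition $y_i/\delta_i\to1$, then $\liminf i\delta_i\ge1/B$.

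*Proof:* For large $i$,
$$\frac1{y_{i+1}}-\frac1{y_i}\le\frac{B\delta_i^2}{y_i(y_i-B\delta_i^2)} .$$
The right side is bounded, and it tends to $B$ in the second case. Summation gives both assertions. ¤

**3.2 Theorem:** Suppose that there are numbers $w_j$, $j\in A$, such that $\sum w_j\ge0$ and $\sum w_j(2H_0-H_j)$ is positive definite on $T$. If some iterate $z\ne\hat z$ near $\hat z$ satisfies $\sum w_js_j\ge0$, then the sequence is infinite and $\delta_i\asymp1/i$.

In particular, if $2H_0-H_j$ is positive definite on $T$ for one $j\in A$, then $\delta_i\asymp1/i$ for every infinite sequence.

*Proof:* Let $V=\sum w_js_j$. By (2.11), $\kappa\ge\mu H_0[h]-o(e)$. Hence (2.13), (2.7b) and (2.15) give, for some $a>0$ and all $z$ near $\hat z$,
$$V'\ge(1-\mu)V+\tfrac12\mu^2\sum w_j(2H_0-H_j)[h]-o(e^2)\ge(1-\mu)V+2aD .$$
Thus $V\ge0$ implies $V'>0$, and in particular $z'\ne\hat z$.

Since $V=O(\delta)$ and $\mu=O(\sqrt D)$, there is a $B>0$ with $\mu V\le aD+aB\delta^2$. The quantity $y=\delta+V/a$ therefore satisfies $y\asymp\delta$ and $y'\ge y-B\delta^2$. Lemmas (3.1) and (2.10) prove the first assertion. For the second, take $w$ to be the $j$-th unit vector. ¤

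Thus one active affine constraint is enough to make the method slow, however curved the others are. Since $\delta=O(e)$, the iterates do not converge R-linearly either. The theorem also applies when $H_k-H_j$ is positive definite on $T$ for some $j,k\in A$, as soon as an iterate near $\hat z$ has $s_j\ge s_k$.

We now estimate the constant in the rate.

**3.3 Theorem:** If $K=-K$, then every infinite sequence satisfies

**3.4** $\qquad\displaystyle\limsup_{i\to\infty} i\delta_i\le C^+=\max_{h\in\partial K}\frac{(M[h]-H[h])^2}{2\lambda_0^2\,(M[h]-H_0[h])}.$

*Proof:* We omit the argument $h$ from the forms. By symmetry, $-h$ is within $o(1)$ of $K$. Since $\nabla L(z')=\nabla L(z)+\mu Hh+o(e)$, (2.8) and (2.11) give
$$\varphi(\nabla L(z'))\ge\langle\nabla L(z'),h\rangle-o(e)\ge\sigma-\kappa+2\kappa H/M-o(e).$$
We have $e'=O(e)$, and both $\sigma$ and $\sigma'$ equal $\lambda_0\delta+O(e^2)$. Applying (2.9) at $z'$, we obtain
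$$\lambda_0\delta+\tfrac12(\kappa-\kappa')\le\kappa(M-H)/M+o(e).$$
The function $t\kappa-\frac12t^2H_0$ increases on $[0,\kappa/H_0]$. Hence (2.11) and (2.12) imply
$$D\ge2\kappa^2(M-H_0)/M^2-o(e^2).$$
Fix $\Gamma>\lambda_0\sqrt{C^+}$. Since $M\ge H$ and $D\asymp e^2$, there is a $k$ such that

**3.5** $\qquad\displaystyle\lambda_0+\frac{\kappa_l-\kappa_{l+1}}{2\delta_l}\le\Gamma\,\frac{\sqrt{D_l}}{\delta_l}\qquad\text{for all } l\ge k .$

We sum (3.5) over $k\le l<i$. Because $1/\delta_l$ increases, summation by parts gives
$$\sum\frac{\kappa_l-\kappa_{l+1}}{\delta_l}\ge-\frac{\kappa_i}{\delta_i}=-O(\delta_i^{-1/2}),$$
where we used $\kappa^2\asymp L\le\delta$. Because $D_l/\delta_l^2\le1/\delta_{l+1}-1/\delta_l$, the Schwarz inequality gives $\sum\sqrt{D_l}/\delta_l\le\sqrt{i/\delta_i}$. Consequently,
$$\lambda_0(i-k)\le(\Gamma\sqrt i+O(1))\,\delta_i^{-1/2}.$$
Letting $i\to\infty$ and then $\Gamma\downarrow\lambda_0\sqrt{C^+}$ yields (3.4). ¤

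**3.6 Theorem:** Suppose that $2H_0-H$ is positive definite on $T$. Then every infinite sequence either converges linearly or satisfies

**3.7** $\qquad\displaystyle\liminf_{i\to\infty} i\delta_i\ge C^-=\frac{2}{\lambda_0^2}\sup_{0<\nu\le1}\ \min_{h\in E}\ \nu\big((2-\nu)H_0[h]-H[h]\big)>0 .$

If $\delta_0$ and $L_0/\delta_0$ are small enough, the sequence is infinite and (3.7) holds.

*Proof:* Fix $\nu\in(0,1]$ such that $Q=\min_E((2-\nu)H_0-H)$ is positive. Every small $\nu$ qualifies. By (2.12) and (2.14),
$$L-L'-\nu D=(1-\nu)D+\tfrac12\mu^2(H_0-H)[h]-\mu\sigma+o(e^2)\ge\tfrac12\mu^2Q-\mu\sigma-o(e^2).$$
Moreover, $\frac12\mu^2Q-\mu\sigma\ge-\sigma^2/(2Q)\ge-\lambda_0^2\delta^2/(2Q)$. Fix $\tau\in(0,\nu)$ and put $B=\lambda_0^2/(2Q\tau)$. Since $D\asymp e^2$, near $\hat z$ we have

**3.8** $\qquad L'\le L-\tau D+\tau B\delta^2 .$

Thus $y=\delta-L/\tau$ satisfies $y'\ge y-B\delta^2$.

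We claim that near $\hat z$ the inequality $L\le\tau\delta/2$ passes from $z$ to $z'$. If $D\ge2B\delta^2$, then (3.8) shows that $L-\tau\delta/2$ does not increase. If $D<2B\delta^2$, then $L=O(\delta^2)$ by (2.15), so $L'=O(\delta^2)$, while $\delta'>\delta-2B\delta^2$. This proves the claim. Note also that $L\le\tau\delta/2$ gives $y\ge\delta/2$, so that $y'>0$ and $z'\ne\hat z$.

If $L_i>\tau\delta_i/2$ for all large $i$, then $D\asymp L$ implies linear convergence. Otherwise $\delta_i/2\le y_i\le\delta_i$ for all large $i$, and Lemma (3.1) gives $\delta_i\asymp1/i$. This case includes the starting points in the last assertion.

In this case (3.8) and (2.15) give $L_{i+1}\le(1-a)L_i+O(i^{-2})$ for some $a\in(0,1)$. Hence $L_i=O(i^{-2})$ and $y_i/\delta_i\to1$. Lemma (3.1) now gives $\liminf i\delta_i\ge2Q\tau/\lambda_0^2$. We let $\tau\uparrow\nu$ and take the supremum over $\nu$. ¤

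**3.9 Corollary:** Suppose that the active constraints are affine and that $K=-K$. Let $\gamma=(2-\lambda_0)^2/(2\lambda_0^2)$. Then every infinite sequence satisfies
$$\gamma\min_{h\in E}H_0[h]\le\liminf i\delta_i\le\limsup i\delta_i\le\gamma\max_{h\in K}H_0[h].$$
In particular, $\lim i\delta_i$ exists and is independent of the starting point if $H_0[h]$ is constant on $\partial K$, as it is when $p=n-1$.

*Proof:* Here $M=2H_0$ and $H=\lambda_0H_0$. Theorem (3.2) excludes linear convergence. Apply (3.4), and apply (3.7) with $\nu=1-\lambda_0/2$. ¤

The corollary measures the effect of the normalization set. Let
$$f^0(z)=\tfrac12\|z\|^2+z^1+\dots+z^p,\qquad f^j(z)=-z^j,\quad j=1,\dots,p .$$
Then $\lambda_0=1/(p+1)$, and for the unit ball every infinite sequence has $i\delta_i\to(2p+1)^2/2$.

For the cube $\{h\mid |h^l|\le1,\ l=1,\dots,n\}$, the argument of (2.7b), with $y$ along the $l$-th axis, shows that $|h^l|=1$ for every $l>p$. Hence $H_0[h]=n-p$ on $E$, and $i\delta_i\to(n-p)(2p+1)^2/2$. On this problem the ball has the same order of convergence as the cube, and its constant is smaller by exactly the factor $n-p$.

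## 4. THE EUCLIDEAN NORMALIZATION SET

For the ball we can compute the limit of $i\delta_i$, from suitable starting points, even when the constraints are curved and stop the line search at every iteration.

**4.1 Theorem:** Let $1\le p\le n-1$, let $S$ be the Euclidean unit ball, and suppose that $K=S\cap T$. Suppose that the largest eigenvalue $\Lambda$ of $PH$ on $T$ is simple, with unit eigenvector $v$.

If $p\ge2$, put $b=M[v]$. If $p=1$, put $b=2H_0[v]$ and assume that $\Lambda<b$.

Then there are starting points, arbitrarily close to $\hat z$, from which the sequence is infinite, $(-1)^ih_i$ tends to $v$ or to $-v$, and

**4.2** $\qquad\displaystyle\lim_{i\to\infty}i\delta_i=\frac{(b-\Lambda)^2}{2\lambda_0^2\,(b-H_0[v])}.$

When $b=2H_0[v]$, these starting points include an open set.

*Proof:* If $p\ge2$, then $\Lambda=H[v]\le(1-\lambda_0/2)b$. So $\Lambda<b$ in all cases, and we may put $r=\Lambda/(b-\Lambda)$. Let $g=P\nabla L(z)$ and write
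$$\xi=\frac{g}{\lambda_0\delta}=\pm(tv+\eta),\qquad t\ge0,\quad\eta\perp v .$$
If $b>2H_0[v]$, let $J=\{j\in A\mid H_j[v]=b\}$.

We consider points near $\hat z$ at which $|t-r|+\|\eta\|$ is small. If $b>2H_0[v]$, we also require that $s_j=0$ for some $j\in J$. We shall show that a set of such points is invariant.

At these points $\varphi(\nabla L(z))=\|g\|\asymp\delta$, so $e\asymp\delta$ by (2.9). Hence $\sigma=(1+o(1))\lambda_0\delta$ and $\delta'=(1+o(1))\delta$. By (2.8) and (2.9), $-\langle g,h\rangle=\|g\|+o(\delta)$. Since $\|h\|\le1$, we obtain

**4.3** $\qquad\kappa=\lambda_0\delta\,(1+\|\xi\|+o(1)),\qquad h=-\xi/\|\xi\|+o(1)=\mp v+O(\|\eta\|)+o(1).$

We claim that

**4.4** $\qquad\mu=2\kappa\,\big(1/b+O(\|\eta\|)+o(1)\big).$

There are three cases.

If $p=1$, the slack of the active constraint is of order $\delta$ and changes by $O(\delta^2)$. So the step is free, and (4.4) follows.

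If $p\ge2$ and $b=2H_0[v]$, both bounds in (2.11) have the form (4.4).

If $b>2H_0[v]$, take $j\in J$ with $s_j=0$. Since $s_j'\ge0$, (2.13) gives $\mu\le(2+o(1))\kappa/H_j[h]$. Together with the lower bound in (2.11), this gives (4.4). Such a step is too short to be free, and (2.13) shows that $s_l'>0$ for $l\in A\setminus J$. Hence $s_l'=0$ for some $l\in J$, and our extra requirement holds again at $z'$.

Now $g'=g+\mu PHh+o(\delta)$. By (4.3) and (4.4),
$$\xi'=\xi-\alpha PH\xi+o(1),\qquad\alpha=\frac{\mu}{\lambda_0\delta\|\xi\|}=\frac2b\Big(1+\frac1t\Big)+O(\|\eta\|)+o(1).$$
Since $(2/b)(1+1/r)=2/\Lambda$, the number $\alpha$ is close to $2/\Lambda$, and the component of $\xi$ along $v$ changes sign. The other eigenvalues of $PH$ on $T$ lie in $(0,\Lambda)$. So for some $q<1$,

**4.5** $\qquad t'-r=(2\Lambda/b-1)(t-r)+O(\|\eta\|)+o(1),\qquad\|\eta'\|\le q\|\eta\|+o(1).$

We have $|2\Lambda/b-1|<1$. Hence, for a sufficiently large constant $W\ge1$, the quantity $N=|t-r|+W\|\eta\|$ satisfies
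$$N'\le q_1N+o(1),\qquad q_1<1,$$
whenever $N$ is below a small constant $\bar N$. Near $\hat z$, the inequality $N<\bar N$ is therefore preserved, and $N_i\to0$.

Consequently $(-1)^ih_i$ tends to $v$ or to $-v$. Also $\kappa/\delta\to\lambda_0b/(b-\Lambda)$ and $\mu/\kappa\to2/b$. By (2.12),
$$\frac1{\delta_{i+1}}-\frac1{\delta_i}\ \longrightarrow\ \frac{2\lambda_0^2(b-H_0[v])}{(b-\Lambda)^2},$$
which gives (4.2).

It remains to find the starting points. Using the local diffeomorphism $\Psi$, prescribe $s_j=\varepsilon>0$ for all $j\in A$, except that one slack in $J$ is set to zero if $b>2H_0[v]$. The exception occurs only when $p\ge2$, so $\sigma\asymp\varepsilon$ in every case. Prescribe also $g=r\sigma v$. Then $L=O(\varepsilon^2)$, and $\xi\to rv$ as $\varepsilon\to0$. When no slack is set to zero, all the requirements are open conditions. ¤

For affine active constraints, the limit (4.2) equals $\gamma\max_KH_0[h]$. Under the hypotheses of Theorem (4.1), the upper bound in Corollary (3.9) is therefore attained from an open set of starting points.

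## 5. LINEAR CONVERGENCE

By (2.15), the decrease in cost is always of the order of $L=\lambda_0\delta-\sigma$ when $p<n$. The method is therefore fast when the slacks stay small. A single curved constraint can keep them at zero.

**5.1 Lemma:** Suppose that $A=\{1\}$, that $n>1$, and that $H_1-2H_0$ is positive definite on $T$. Then there is an $a>0$ such that every free step near $\hat z$ satisfies $\sigma'\le\sigma-aL$. If some iterate near $\hat z$ has $s_1=0$, the sequence is finite or converges linearly.

*Proof:* For a free step $\kappa=\mu H_0[h]+o(e)$, and (2.13) gives
$$s_1'\le s_1-\tfrac12\mu^2(H_1-2H_0)[h]+o(e^2).$$
The first assertion follows from (2.7b) and (2.15). It shows that a step from a point with $s_1=0$ cannot be free, so that $s_1'=0$. Hence $\sigma=0$ and $L=\lambda_0\delta$ from then on, and (2.15) gives $D\asymp\delta$. ¤

**5.2 Theorem:** Suppose that the functions $f^j$ are three times continuously differentiable. Then the following statements are equivalent.

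(a) For every normalization set and every feasible starting point, Algorithm (2.3) stops at $\hat z$ or converges linearly.

(b) Either $p=0$, or $p=n$, or there is a single active constraint, say $f^1$, and its Kuhn–Tucker multiplier $\psi=\lambda_1/\lambda_0$ satisfies

**5.3** $\qquad H_1[h]\ge(2+1/\psi)\,H_0[h]\qquad\text{for all } h\in T .$

If (b) fails, there are an ellipsoid $S$ centered at the origin, and starting points arbitrarily close to $\hat z$, for which $i\delta_i$ has a finite positive limit.

*Proof:* When $A=\{1\}$, we have $H-2H_0=\lambda_1(H_1-(2+1/\psi)H_0)$. So (5.3) says that $H-2H_0$ is positive semidefinite on $T$.

Suppose first that (b) holds. If $p=0$, then $L=\delta$, and (2.15) gives linear convergence.

If $p=n$, then $\varphi=0$, and (2.9) gives $\kappa=\lambda_0\delta+o(e)$ and $e\asymp\delta$. By (2.8) and (2.2ii), $h=O(e)$. Hence $f^j(z+h)=-\kappa+O(e^2)<0$ for $j\in A$, and $z+h$ is feasible. Therefore
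$$\delta'\le\delta-\kappa+O(e^2)=(1-\lambda_0+o(1))\,\delta .$$

Now let $p=1<n$ and let (5.3) hold. Then Lemma (5.1) applies. It suffices to show that an infinite sequence cannot consist of free steps from some point on. Suppose that it does.

Because of the third derivatives, a free step has $\kappa=\mu H_0[h]+O(e^2)$, and the remainder in (2.14) is $O(e^3)$. By (2.8), $h$ is within $O(e)$ of $T$, so $(H-2H_0)[h]\ge-O(e)$. Thus

**5.4** $\qquad L'-L=\mu\sigma+\tfrac12\mu^2(H-2H_0)[h]+O(e^3)\ge\mu\sigma-O(e^3).$

Let $\rho=\sigma/L$. Since $\mu L\asymp e^3$, there is a constant $\bar\rho$ such that $L'\ge L$ whenever $\rho\ge\bar\rho$. In that case Lemma (5.1) gives $\rho'\le\rho-a$. If $\rho<\bar\rho$, then (5.4) gives $L'\ge(1-O(e))L$, and so
$$\rho'\le\frac{\rho-a}{1-O(e)}\le\rho-\frac a2$$
near $\hat z$. Hence $\rho_i\to-\infty$, which contradicts $\rho_i\ge0$. This proves that (b) implies (a).

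Suppose next that (b) fails. If $2\le p\le n-1$, choose any nonzero $v\in T$. If $p=1<n$, choose $v\in T$ with $H[v]<2H_0[v]$. Let
$$S=\{h\mid 2H[h]-\langle Hv,h\rangle^2/H[v]\le\varepsilon\},$$
with $\varepsilon>0$ so small that $K=S\cap T$. By the Schwarz inequality, the form defining $S$ is at least $H[h]$, with equality only on the line through $v$.

Algorithm (2.3) commutes with linear changes of variables. In variables for which $S$ is the unit ball, the largest eigenvalue of $PH$ on $T$ is simple, and its eigenvector is parallel to $v$. Theorem (4.1) now proves the last assertion, and hence that (a) fails. ¤

The thresholds $2$ and $2+1/\psi$ can both be seen in the projection of a point on a ball. Let $n\ge2$, $\|y\|=R>1$, $c>0$, and
$$f^0(z)=\tfrac12\|z-y\|^2,\qquad f^1(z)=\tfrac c2(\|z\|^2-1).$$
Then $H_0=I$, $H_1=cI$ and $\psi=(R-1)/c$. The feasible set does not depend on $c$, but the rate does.

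1. If $c<2$, every infinite sequence has $\delta_i\asymp1/i$. When $S$ is the unit ball, the bounds (3.4) and (3.7) coincide, and $i\delta_i\to\frac12\big(2-R+2(R-1)/c\big)^2$.

2. If $c>2$ and $c(R-2)<2(R-1)$, both rates occur for every $S$. Boundary starting points near $\hat z$ give finite or linear convergence, by Lemma (5.1). An open set of interior starting points gives $\delta_i\asymp1/i$, by Theorem (3.6).

3. If $c(R-2)\ge2(R-1)$, every infinite sequence converges linearly, for every $S$.

## 6. CONCLUSION

On nondegenerate convex problems, the poor opinion of procedure 2 expressed in [10] is justified whenever an affine constraint is active at a solution which is not a vertex. The error is then of order $1/i$ for every infinite sequence and every normalization set, including the Euclidean ball. The choice of $S$ affects only the constant, although it may do so by a factor equal to the dimension of the active face. On the other hand, a single sufficiently curved constraint makes the unmodified procedure linearly convergent, and (5.3) is the exact threshold for this to hold with every $S$ and every starting point.

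Two matters are not settled here. We have not treated degenerate solutions. Also, Theorem (5.2) concerns all normalization sets at once. When its condition fails and Theorem (3.2) does not apply, we have not determined, for a prescribed $S$, the full set of starting points from which convergence is linear.
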